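# How Many Communities Can One Seed Set Serve? Tight Coverage Bounds for Fair Influence Maximization under Independent Cascade

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fairness budgets bound the number of seeds in each community, but their purpose is that the communities be reached. We study how far this purpose can be met in polynomial time when the number of communities is unrestricted. Give every community an influence target, at least $1/n$ in a network of $n$ nodes. Suppose that some seed set within the budgets meets the targets of a fraction $c$ of the communities. For fixed $\epsilon>0$, our randomized polynomial-time algorithm finds one seed set within the budgets with the following property. For every $\alpha\in(0,1)$ with $\lambda=\ln\frac1{1-\alpha}<c$, a fraction at least

$$\frac{c-\lambda}{1-\lambda}\left(1-\frac{1}{e(1-\alpha)}\right)-\epsilon$$

of the communities receive at least $\alpha$ times their targets. This holds under the Independent Cascade (IC) and Linear Threshold (LT) models. Under IC, it is NP-hard to exceed the formula by a positive constant, or to serve any constant fraction when $c\le\lambda$, even without community budgets. We also replace the count of communities by the average of any fixed continuous nondecreasing score of their target-capped shares. Under IC with budgets, we prove that the approximation threshold is exactly a correlation gap. No concavity is assumed.

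**Keywords:** fairness budget; influence maximization; coverage ratio; submodular maximization; hardness of approximation

**MSC:** 68W25; 68Q17; 91D30

## 1. Introduction

A campaign on a social network can reach many users and still miss whole communities. Nguyen, Pham, Le and Snášel [1] address this with the problem of influence maximization under fairness budgets (FBIM), in which every community has a lower and an upper bound on its number of seeds. They propose algorithms with ratio $1/2-\epsilon$ for the total influence. They assess fairness experimentally through a *coverage ratio*, the fraction of target communities whose seed counts respect the bounds.

Seed counts are a proxy for the influence that a community receives. We therefore measure coverage by the outcome, and ask what can be guaranteed.

**Community coverage problem.** Each community has an influence target. Some admissible seed set meets a fraction $c$ of the targets. For what fraction of the communities can an efficient algorithm secure a share $\alpha$ of the target?

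This objective is not submodular. Known algorithms serve all communities only if there are few of them, if extra seeds are allowed, or if the guarantee is averaged over a lottery of seed sets. We answer the question for a single seed set and any number of communities.

Let $b\ge1$ be the factor by which the total budget may be exceeded; the main case is $b=1$. Put $\lambda=\ln\frac1{1-\alpha}$ and

$$\beta_b(c,\alpha)=\begin{cases}\dfrac{bc-\lambda}{b-\lambda}\left(1-e^{\lambda-b}\right),& bc>\lambda,\\[2mm] 0,& bc\le\lambda.\end{cases}\tag{1}$$

Our contributions are as follows, with $b$ and $\epsilon>0$ fixed.

- **Algorithm (Theorem 1 and Corollary 1).** Under IC or LT, one feasible seed set attains $\beta_1(c,\alpha)-\epsilon$ for all $\alpha$ at once. It also secures $1-1/e-\epsilon$ of any given total influence target that the benchmark set meets. The result holds for arbitrary monotone submodular functions and any matroid. Under a plain cardinality constraint, $\lceil bk\rceil$ seeds attain $\beta_b(c,\alpha)-\epsilon$.
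- **Matching hardness (Theorem 2).** Under IC, exceeding $\beta_b(c,\alpha)+\epsilon$ is NP-hard for every $b$, $c$ and $\alpha$, even without community budgets.
- **All monotone scores (Theorem 3).** For the average of any fixed continuous nondecreasing function of the target-capped shares, independent rounding of one linear program is optimal up to $\epsilon$. This holds under IC with budgets, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Two consequences under IC illustrate (1).

1. When all targets can be met together, the optimal trade-off is $(1-\alpha)(1-\beta)=1/e$. The threshold share for the median community is thus $1-2/e\approx0.264$, although a lottery can give every community nearly $1-1/e$ in expectation.
2. There is a sharp transition at $c=\ln\frac1{1-\alpha}$. Above it, a constant fraction of the communities can be served. At or below it, doing so is NP-hard.

**Organization.** Section 2 reviews earlier work, and Section 3 gives definitions and tools. Section 4 presents the coverage algorithm, and Section 5 proves the matching hardness. Section 6 treats general scores, and Section 7 concludes.

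## 2. Related Works

Kempe et al. [2] proved that influence is monotone submodular under IC and LT. Borgs et al. [3] introduced reverse reachable sets. El Halabi et al. [4] showed that fairness budgets reduce to a matroid, so continuous greedy [5] gives ratio $1-1/e-\epsilon$ for the total influence in FBIM. Recent papers obtain nearly linear time under a cardinality constraint [6,7] and nearly linear query complexity under a matroid [8]. Work on the outcomes of individual communities falls into four classes.

(1) *Serving every community.* Chekuri et al. [9] secure $1-1/e-\epsilon$ of each of a constant number of jointly attainable targets. Udwani [10] extends this to $o(k/\log^3k)$ targets under a cardinality constraint, and Tsang et al. [11] apply the approach to group fairness. With many targets, Krause et al. [12] prove inapproximability and compensate with a logarithmic factor of extra elements. Bajpai et al. [13] study the covering version with few constraints.

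(2) *Lotteries.* Becker et al. [14] obtain $1-1/e$, up to a small error, when each community's influence is averaged over a random seed set.

(3) *Concave welfare.* Rahmattalabi et al. [15] and Rui et al. [16] aggregate the outcomes with concave functions, which preserves submodularity.

(4) *Serving some communities.* This is the closest line of work. Nguyen, Zhou and Thai [17] maximize the number of communities that reach a threshold, and relate its hardness to densest subgraph. Wei et al. [18] and Powers et al. [19] maximize the average truncated value and apply an averaging argument. In our notation, that argument gives

$$\frac{(1-1/e)c-\alpha}{1-\alpha}.$$

For $c=1$ and $\alpha\le 1-1/e$ this equals $\beta_1$, and our contribution is to prove it optimal. For $c<1$, our bound is strictly larger wherever it is positive. For example, at $c=1/2$ and $\alpha=1/3$, averaging gives nothing, while $\beta_1\approx0.07$.

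We borrow several techniques. Algorithm 1 adds a variable per community to Wolsey's inequalities [20]. It separates them by sampling, in the spirit of Gupta and Levin [21], and uses the Poisson-clock analysis from the conference version of [5]. Our reduction uses Feige's partition systems [22] and blank questions in the style of Feige and Kilian [23].

Correlation gaps were introduced by Agrawal et al. [24]. Matching NP-hardness is known for families of concave coverage objectives [25,26]. Theorem 3 resembles Raghavendra's theorem [27] in form, but concerns a different class of problems and does not use unique games.

## 3. Preliminaries

We write $a^+=\max(a,0)$ and $g(v\mid T)=g(T\cup\{v\})-g(T)$. The multilinear extension of $g$ at $y$ is the expected value of $g$ on a set containing each $v$ independently with probability $y_v$. Real constants and probabilities are rounded finely enough for the errors to be absorbed in $\epsilon$.

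**Definition 1** (FBIM with targets). *An instance consists of an IC or LT network on $n$ nodes $V$, disjoint communities $C_1,\dots,C_K$, and integer budgets $k$, $k_i^l$, $k_i^u$. A set $S$ is* feasible *if $|S|\le k$ and $k_i^l\le|S\cap C_i|\le k_i^u$ for all $i$. We assume that a feasible set exists.*

*Put $C_0=V$. For $0\le i\le K$, let $f_i(S)$ be the expected number of nodes of $C_i$ activated by $S$, and let $t_i\in[1/n,|C_i|]$ be a given target.*

**Definition 2** (Share and coverage ratio). *The share of $C_i$ and the $\alpha$-coverage ratio are*

$$g_i(S)=\min\{1,f_i(S)/t_i\},\qquad \mathrm{cov}_\alpha(S)=\frac1K\,\bigl|\{1\le i\le K: g_i(S)\ge\alpha\}\bigr|.$$

We use the following published results.

**Fact 1** (RR sets [2,3]). Under IC and LT, one can sample in polynomial time a set $R\subseteq V$, called an *RR set for $C_i$*, such that $\Pr[R\cap S\neq\emptyset]=f_i(S)/|C_i|$ for every $S$.

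**Fact 2** (Fairness matroid [4]). The subsets of feasible sets form a matroid with a polynomial-time independence test. Its bases are feasible.

**Fact 3** (Swap rounding [9]). A point $y$ of a matroid polytope can be rounded in polynomial time to a random independent set $S$ with marginals $y$. If $y$ is in the base polytope, then $S$ is a base. For every monotone submodular $g$ with $g(\emptyset)=0$, marginal values at most $1$, and multilinear extension $G$,

$$\Pr[g(S)\le(1-\delta)G(y)]\le e^{-\delta^2G(y)/8}.$$

**Fact 4** (Ellipsoid method [28]). Suppose a polytope is defined by inequalities of polynomial bit length and has a separation oracle. Then one can find a point in it, or determine that it is empty, with polynomial time and polynomially many oracle calls. Matroid base polytopes admit polynomial-time separation.

**Fact 5** (Gap 3SAT-5 [22]). Consider formulas with three distinct variables per clause and five occurrences per variable. For some $\xi>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\xi$ of the clauses.

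**Fact 6** (Parallel repetition [29]). If a two-prover game has value at most $1-\xi'$, then its $\kappa$-fold repetition has value at most $e^{-a\kappa}$. Here $a>0$ depends only on $\xi'>0$ and the number of possible answers.

## 4. Sampled Cutting Planes for Community Coverage

In this section, $g_0,\dots,g_K:2^V\to[0,1]$ are arbitrary monotone submodular functions, given by oracles with rational values of polynomial bit length. The constraint is a matroid $\mathcal M$ of rank $k$, given by an independence oracle. If $b>1$, we assume that $\mathcal M$ is uniform.

### 4.1. Algorithm Description

Maximizing the average share can spread influence too thinly. Our relaxation instead assigns each community a rate $z_i\in[0,1]$ at which its deficit $1-g_i$ must decay.

Fix a rational $0<\sigma\le\epsilon/(5e^b)$, where $\epsilon<1$, and put

$$\eta=\frac{\sigma^2}{8\ln(30/\sigma)},\qquad h=g_0+\frac1K\sum_{i=1}^Kg_i,\qquad V_A=\{v:h(v\mid A)\le\eta\}.$$

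For $A\subseteq V$, let $Q_A$ consist of the pairs $(x,z)$ such that:

- $x$ is in the base polytope of $\mathcal M$, equals $1$ on $A$, and vanishes outside $V_A$;
- $z\in[0,1]^{K+1}$, $z_0=1$, and $\sum_{i=1}^Kz_i\ge cK$;
- for all $0\le i\le K$ and $T\subseteq V$,

$$\sum_{v\in V}x_v\,g_i(v\mid T)\ \ge\ z_i\bigl(1-g_i(T)\bigr).\tag{2}$$

We do not separate (2) exactly. Let $R_\tau$ contain each $v$ independently with probability $1-e^{-\tau x_v}$. Let $L$ be a polynomial bound on the number of oracle calls in Fact 4, counting the output point as a final call.

Our *sampled oracle* checks the first two groups of constraints exactly. It then draws $\lceil(b/\sigma)\ln(10L)\rceil$ independent sets $T=R_\tau$, each with its own uniform $\tau\in[0,b]$, and checks (2) for these sets and all $i$. It returns a violated inequality if it finds one, and otherwise *accepts*.

Finally, define

$$E_\alpha(S)=\frac1K\sum_{i=1}^K(g_i(S)-\alpha)^+,\qquad \Phi(\alpha)=(1-\alpha)\beta_b(c,\alpha).$$

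A set $S$ *passes* if

$$g_0(S)\ge1-e^{-b}-2\sigma\quad\text{and}\quad E_\alpha(S)\ge\Phi(\alpha)-2\sigma\ \text{ for all }\alpha\in\sigma\mathbb Z\cap[0,1).\tag{3}$$

**Algorithm 1: Sampled Cutting Planes**

**Input:** $\mathcal M$, $g_0,\dots,g_K$, $c$, $b$, $\epsilon$. **Output:** A seed set $S$.

For every $A\subseteq V$ with $|A|\le2/\eta$:

1. Run the ellipsoid method on $Q_A$ with the sampled oracle until a point $(x,z)$ is accepted. If none is, go to the next $A$.
2. Put $y_v=\min(1,bx_v)$ and swap-round $y$ to a set $S$. Use $\mathcal M$ if $b=1$, and the constraint $|S|\le\lceil bk\rceil$ otherwise.
3. If $S$ passes, return $S$.

### 4.2. Theoretical Analysis

Let $G_i$ be the multilinear extension of $g_i$.

**Lemma 1.** *If $Q_A\neq\emptyset$, then with probability at least $0.9$, step 1 accepts a point for which*

$$G_i(y)\ge1-e^{-bz_i}-\sigma\qquad(0\le i\le K).$$

**Proof of Lemma 1.** Every answer before the first acceptance is a correct separating inequality. The method therefore cannot declare $Q_A$ empty. Since points of $Q_A$ are always accepted, some point is accepted within $L$ calls.

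For a queried point, let $p(\tau)$ be the probability that $T=R_\tau$ violates (2) for some $i$. If $\int_0^bp(\tau)\,d\tau>\sigma$, the point is accepted with probability at most $1/(10L)$. With probability at least $0.9$, the accepted point thus has $\int_0^bp\le\sigma$.

Realize $R_\tau$ by letting each $v$ arrive at an independent exponential time of rate $x_v$. The expected deficit $d_i(\tau)=1-\mathbb E\,g_i(R_\tau)$ satisfies

$$d_i'(\tau)=-\mathbb E\sum_vx_v\,g_i(v\mid R_\tau)\le-z_id_i(\tau)+p(\tau),$$

because (2) can fail by at most $1$. Since $d_i(0)\le1$, integration gives $d_i(b)\le e^{-bz_i}+\sigma$. The lemma follows from monotonicity and $y_v\ge1-e^{-bx_v}$. $\square$

**Lemma 2.** *The function $\Phi$ is nonincreasing on $[0,1)$. If $z_1,\dots,z_K\in[0,1]$ have average at least $c$, then*

$$\frac1K\sum_{i=1}^K(1-e^{-bz_i}-\alpha)^+\ge\Phi(\alpha).$$

**Proof of Lemma 2.** If $bc\le\lambda$, then $\Phi(\alpha)=0$. Otherwise,

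$$\Phi(\alpha)=(1-\alpha-e^{-b})\left(1-\frac{b(1-c)}{b-\lambda}\right),$$

a product of two nonnegative nonincreasing functions of $\alpha$. This proves the first claim.

For the second, assume $bc>\lambda$. The function $z\mapsto(1-e^{-bz}-\alpha)^+$ vanishes on $[0,\lambda/b]$ and is concave on $[\lambda/b,1]$. On $[0,1]$ it therefore lies above the increasing affine function

$$z\mapsto(1-\alpha-e^{-b})\frac{bz-\lambda}{b-\lambda}.$$

Averaging over the $z_i$ completes the proof. $\square$

**Theorem 1.** *Fix $b\ge1$ and $\epsilon>0$, and let $\mathcal M$ be uniform if $b>1$. Suppose that some base $O$ has $g_0(O)=1$ and $\mathrm{cov}_1(O)\ge c$. Algorithm 1 runs in polynomial time and, with probability at least $0.8$, returns a set $S$ with*

$$g_0(S)\ge1-e^{-b}-\epsilon,\qquad \mathrm{cov}_\alpha(S)\ge\beta_b(c,\alpha)-\epsilon\quad\text{for all }\alpha\in(0,1).\tag{4}$$

*The set $S$ is a base if $b=1$, and has at most $\lceil bk\rceil$ elements otherwise.*

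**Proof of Theorem 1.** There are $n^{O(1/\eta)}$ iterations, each taking polynomial time.

*A passing set satisfies (4).* The function $E_\alpha(S)$ is $1$-Lipschitz in $\alpha$, and $\Phi$ is nonincreasing. Rounding $\alpha$ down to the grid in (3) gives

$$(1-\alpha)\,\mathrm{cov}_\alpha(S)\ge E_\alpha(S)\ge\Phi(\alpha)-3\sigma.\tag{5}$$

If $\beta_b(c,\alpha)>0$, then $1/(1-\alpha)<e^b$, so (4) follows. If $\beta_b(c,\alpha)=0$, the coverage bound is trivial.

*Some $Q_A$ is nonempty.* Start from $A=\emptyset$, and add elements $v\in O$ with $h(v\mid A)>\eta$ as long as possible. Since $0\le h\le2$, we end with $|A|\le2/\eta$ and $A\subseteq O\subseteq V_A$. Take $x=\mathbf 1_O$, with $z_i=1$ if $g_i(O)=1$ and $z_i=0$ otherwise. Inequality (2) holds because

$$\sum_{v\in O}g_i(v\mid T)\ge g_i(O\cup T)-g_i(T).$$

*The rounded set for this $A$ passes.* Condition on a point satisfying Lemma 1. For a grid value $\alpha$, put

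$$J_\alpha=\{i\ge1:1-e^{-bz_i}>\alpha\},\qquad h_\alpha=\frac1K\sum_{i\in J_\alpha}g_i.$$

Both $S$ and an independent sample from $y$ contain $A$ and lie in $V_A$. The function $T\mapsto h_\alpha(A\cup(T\cap V_A))-h_\alpha(A)$ is monotone submodular, has values in $[0,1]$, and has marginal values at most $\eta$.

Apply Fact 3 to this function divided by $\eta$. It shows that $h_\alpha(S)$ falls more than $\sigma$ below the multilinear extension of $h_\alpha$ at $y$ with probability at most $e^{-\sigma^2/(8\eta)}=\sigma/30$. The same holds for $g_0$.

There are at most $3/\sigma$ such events, so none occurs with probability at least $0.9$. In that case $g_0(S)\ge1-e^{-b}-2\sigma$, and Lemmas 1 and 2 give

$$E_\alpha(S)\ge h_\alpha(S)-\frac{\alpha|J_\alpha|}K\ge\frac1K\sum_{i=1}^K(1-e^{-bz_i}-\alpha)^+-2\sigma\ge\Phi(\alpha)-2\sigma.$$

Thus $S$ passes, with overall probability at least $0.81$. $\square$

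If $c$ is unknown, we try all multiples of $1/K$ and keep the largest for which a set passes. If no total target is wanted, we take $g_0\equiv1$.

**Corollary 1.** *Fix $\epsilon>0$, and consider an IC or LT instance in which some feasible set meets $t_0$ and a fraction $c$ of the community targets. In polynomial time, with probability at least $2/3$, one can find a feasible set satisfying (4) with $b=1$. Without community budgets, the same holds for every fixed $b\ge1$ using at most $\lceil bk\rceil$ seeds.*

**Proof of Corollary 1.** Let $\hat f_i$ be the empirical estimate of $f_i$ from RR sets. It is monotone submodular. Since $|C_i|/t_i\le n^2$, Hoeffding's inequality and a union bound show that polynomially many samples give

$$|\hat f_i(S)-f_i(S)|\le\sigma t_i\quad\text{for all $i$ and $S$}$$

with probability at least $0.9$.

Put $\hat g_i=\min\{1,\hat f_i/((1-\sigma)t_i)\}$. Then $g_i(O)=1$ implies $\hat g_i(O)=1$, and $g_i\ge\hat g_i-2\sigma$ everywhere. By monotonicity, the benchmark set can be extended to a base of the matroid of Fact 2. Run Algorithm 1 on this matroid and the $\hat g_i$. Returning to the $g_i$ increases the errors in (3) and (5) by $2\sigma$, and $5e^b\sigma\le\epsilon$. $\square$

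## 5. Hardness of Community Coverage

In our instances, a community can be served by one seed that reaches all its members, or by many seeds that each reach a few. If the input formula is satisfiable, the small contributions combine perfectly. Otherwise they add up to just under $\alpha$ in almost every community.

### 5.1. Reduction Description

A *projection game* draws questions $(u,w)$ for two players. They answer $a\in\Sigma$ and $\ell\in\Lambda$, and win if $\pi_{uw}(a)=\ell$. Coverage is not concave, so we must also prevent a solution from concentrating its seeds on part of the game. Property (ii) below does this.

**Lemma 3.** *Fix $\delta>0$ and $\rho>0$ with $1/\rho$ an integer. It is NP-hard to distinguish projection games of value $1$ from those of value at most $\delta$, among games with constant alphabets and the following properties.*

*(i) The question $u$ is uniform on a set $U$.*

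*(ii) Every $H:U\to\mathbb R$ satisfies $\mathrm{Var}(\mathbb E[H(u)\mid w])\le\rho\,\mathrm{Var}(H(u))$.*

*(iii) The law of $w$ and all laws of $u$ given $w$ are uniform on explicit multisets of a common polynomial size.*

**Proof of Lemma 3.** Take a formula from Fact 5. The first player receives a uniform clause and answers with one of its seven satisfying assignments. With probability $\rho$, the second player receives a uniform variable of that clause and must report the same value for it. Otherwise, the second player receives a blank and must answer $0$.

This projection game has value $1$ or at most $1-\rho\xi/3$. By Fact 6, a constant number of repetitions reduces the latter to $\delta$. Properties (i) and (iii) are immediate.

For (ii), let $I$ be the set of nonblank coordinates. The question $w$ is generated from $(I,u_I)$ with independent randomness. Let $H=\sum_JH_J$ be the orthogonal (Efron–Stein) decomposition over the coordinates of $u$. Then

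$$\mathrm{Var}(\mathbb E[H\mid w])\le\mathrm{Var}(\mathbb E[H\mid I,u_I])=\sum_{J\ne\emptyset}\rho^{|J|}\,\mathbb E H_J^2\le\rho\,\mathrm{Var}(H).\qquad\square$$

**Candidates.** Create a node $(u,a)$ for every $u\in U$ and $a\in\Sigma$. Put $k=|U|$.

**Probes.** Fix an integer $d\ge2$. A random *probe at $w$* is a tuple $\omega=(u_1,\dots,u_d,\zeta)$. The $u_j$ are independent questions conditioned on $w$, and $\zeta:\Lambda\to\{1,\dots,d\}$ is a uniform map.

For $B\subseteq\Lambda$, a candidate $(u,a)$ *$B$-hits* $\omega$ if, for some $j$,

$$u=u_j,\qquad \pi_{uw}(a)\in B,\qquad \zeta(\pi_{uw}(a))=j.$$

**Communities.** Let $p_1,p_2\ge0$ be rational with $p_1+p_2\le1$. A random community of *type $(p_1,p_2)$* is generated as follows.

1. Draw $w$ and a probe $\omega_0$ at $w$.
2. Independently, put each label of $\Lambda$ in $B_1$ with probability $p_1$, in $B_2$ with probability $p_2$, and in neither otherwise.
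3. Create one new member for each probe $\omega$ at $w$, with multiplicities as in (iii).
4. Join a candidate to the member $\omega$ by a directed edge of probability $1$ if the candidate $B_1$-hits $\omega_0$ or $B_2$-hits $\omega$.

The target is the size of the community. By (iii), all outcomes of this experiment can be listed with their multiplicities in polynomial time. Probabilities in the experiment thus become fractions of communities.

### 5.2. Theoretical Analysis

**Lemma 4.** *For all $b\ge1$ and $\nu>0$, there are $d,\rho,\delta$ with the following property. Suppose the game has value at most $\delta$, and let $S$ be a set of at most $bk$ candidates. Let $m_w(B)$ be the probability that no element of $S$ $B$-hits a random probe at $w$. If $B$ contains each label independently with probability $p\in[0,1]$, then*

$$\mathbb E_{w,B}\bigl(e^{-bp}-m_w(B)\bigr)^+\le\nu.$$

**Proof of Lemma 4.** Call $u$ *heavy* if $S$ contains more than $M$ candidates $(u,a)$, where $M$ is chosen below. A uniform $u$ is heavy with probability at most $b/M$. Let $L(u)=\{a:(u,a)\in S\}$ if $u$ is not heavy, and $L(u)=\emptyset$ otherwise. Define

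$$\mu_w(\ell)=\Pr[\ell\in\pi_{uw}(L(u))\mid w],\qquad\mu_w(B)=\sum_{\ell\in B}\mu_w(\ell).$$

Consider the following strategy. The first player answers with a uniform element of $L(u)$. The second draws a fresh $u'$ given $w$ and projects a uniform element of $L(u')$. Empty lists lead to arbitrary answers. The players win with probability at most $\delta$, so

$$\mathbb E_w\sum_\ell\mu_w(\ell)^2=\mathbb E\,\bigl|\pi_{uw}(L(u))\cap\pi_{u'w}(L(u'))\bigr|\le M^2\delta.\tag{6}$$

Call $(u_1,\dots,u_d)$ *bad* if it contains a heavy question, or if two of the $d$ sets $\pi_{u_jw}(L(u_j))$ intersect. Let $e_w$ be the probability of this event given $w$. By (6),

$$\mathbb E\,e_w\le db/M+d^2M^2\delta.$$

For a tuple that is not bad, the probability over $\zeta$ of no $B$-hit is exactly $(1-1/d)^N$, where $N=\sum_j|B\cap\pi_{u_jw}(L(u_j))|$. Over all tuples, the mean of $N$ given $w$ and $B$ is $d\mu_w(B)$. Jensen's inequality therefore gives

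$$m_w(B)\ge(1-1/d)^{d\mu_w(B)}-e_w\ge e^{-\mu_w(B)}-\frac1d-e_w.\tag{7}$$

The last step uses $(1-1/d)^{dy}\ge e^{-y}e^{-y/(d-1)}\ge e^{-y}-ye^{-y}/(d-1)\ge e^{-y}-1/d$ for $y\ge0$.

It remains to bound $\mu_w(B)$. Independence of the labels and (6) give

$$\mathbb E\,|\mu_w(B)-p\mu_w(\Lambda)|\le M\sqrt\delta.$$

Moreover, $\mu_w(\Lambda)\le\mathbb E[\,|L(u)|\mid w]$. The right side has mean at most $b$ and, by (ii), variance at most $\rho M^2$. Hence $\mathbb E(\mu_w(B)-bp)^+\le M\sqrt\delta+M\sqrt\rho$.

Since $e^{-y}\ge e^{-bp}-(y-bp)^+$, inequality (7) bounds the expectation in the lemma by

$$\frac1d+\frac{db}M+d^2M^2\delta+M\sqrt\delta+M\sqrt\rho.$$

Choose $d$, then $M$, then $\rho$ and $\delta$ to make this at most $\nu$. $\square$

**Theorem 2.** *Fix $b\ge1$, $c\in(0,1]$, $\alpha\in(0,1)$ and $\epsilon>0$. There is a polynomial-time reduction from 3SAT to IC instances with no community budgets and all edge probabilities equal to $1$, such that:*

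- *if the formula is satisfiable, some set of $k$ seeds has $\mathrm{cov}_1\ge c$;*
- *otherwise, every set of at most $\lceil bk\rceil$ seeds has $\mathrm{cov}_\alpha\le\beta_b(c,\alpha)+\epsilon$.*

**Proof of Theorem 2.** The function $\beta_b$ is continuous in $b$, and we may assume $k$ is large. It therefore suffices to treat sets of at most $bk$ seeds and then increase $b$ slightly.

Take rationals $p,\theta\in[0,1]$ with $bp<\lambda$. Let a fraction $\theta$ of the communities have type $(1-p,p)$, and let the rest have type $(0,p)$. Replicate the list until $K\ge bk/\nu$.

*Completeness.* Let $a^*(u)$ and $\ell^*(w)$ be a perfect strategy, and seed the $k$ nodes $(u,a^*(u))$. If $\ell^*(w)\in B$, every probe at $w$ is $B$-hit by the seed of the question $u_{\zeta(\ell^*(w))}$. A community is therefore fully activated whenever $\ell^*(w)\in B_1\cup B_2$. This gives

$$\mathrm{cov}_1\ge p+\theta(1-p).\tag{8}$$

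*Soundness.* At most a fraction $\nu$ of the communities contain a seed, and members have no outgoing edges. Apply Lemma 4 to the seeds that are candidates. A community containing no seed reaches share $\alpha$ only if $\omega_0$ is $B_1$-hit or $m_w(B_2)\le1-\alpha=e^{-\lambda}$.

The first event has probability $1-\mathbb E\,m_w(B_1)\le1-e^{-bp_1}+\nu$. By Markov's inequality, the second has probability at most $\nu/(e^{-bp}-e^{-\lambda})$. Hence

$$\mathrm{cov}_\alpha\le\theta\bigl(1-e^{-b(1-p)}\bigr)+2\nu+\frac{\nu}{e^{-bp}-e^{-\lambda}}.\tag{9}$$

**Case 1.** If $bc<\lambda$, choose $\theta=0$ and $p\in[c,1]$ with $bp<\lambda$.

**Case 2.** If $bc\ge\lambda$, choose $p$ slightly below $\lambda/b$. Choose $\theta\le1$ equal to or slightly above $(c-p)/(1-p)$.

In both cases, (8) is at least $c$, and the first term of (9) can be made at most $\beta_b(c,\alpha)+\epsilon/2$. Finally, choose $\nu$ so that the remaining terms sum to at most $\epsilon/2$. $\square$

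Coverage can be evaluated exactly on these instances. The coverage bound of Corollary 1 is therefore optimal under IC unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The obstruction already appears with linearly many communities, close to the range $K=o(k/\log^3k)$ in which all can be served [10].

**Corollary 2.** *For $c=1$, Theorem 2 holds under a randomized reduction with $K\le Ck$, where $C$ depends only on $b$, $\alpha$ and $\epsilon$.*

**Proof of Corollary 2.** Keep disjoint copies of $Ck$ communities drawn independently from the list. Completeness is unaffected. There are $2^{|\Sigma|k}$ sets of candidates. For a large constant $C$, Hoeffding's inequality shows that all their $\alpha$-coverage ratios are preserved within $\epsilon$, with probability at least $0.9$. Seeds placed on members affect at most a fraction $(b+1)/C$ of the communities. Rescale $\epsilon$. $\square$

## 6. An Optimal Algorithm for General Monotone Scores

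Fix continuous nondecreasing functions $\varphi,\psi:[0,1]\to[0,1]$ with $\varphi(1)=1$, and write

$$W_\varphi(S)=\frac1K\sum_{i=1}^K\varphi(g_i(S)).$$

The benchmark is scored by $\varphi$ and the algorithm by $\psi$. Ordinary approximation is the case $\varphi=\psi$.

**Definition 3** (Correlation gap curve). *A* gadget *consists of a finite set $Z$, an integer $1\le q\le|Z|$, and a random tuple $(Z_1,\dots,Z_D)$ of subsets of $Z$. Put*

$$Y=\min\{1,|Z_1\cup\dots\cup Z_D|/q\}.$$

*Define $X$ in the same way from independent sets with the same marginal laws. Let $\Gamma$ be the closed convex hull of the points $(\mathbb E\varphi(Y),\mathbb E\psi(X))$ over all gadgets. For $c\le1$, let*

$$\gamma(c)=\min\{s:(c',s)\in\Gamma,\ c'\ge c\}.$$

The function $\gamma$ is nondecreasing and convex. It is lower semicontinuous because $\Gamma$ is compact. It is therefore continuous.

### 6.1. Algorithm Description

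The algorithm first replaces each community by samples whose values are determined by constantly many seeds. Let $q$ be a large constant. A *panel* $P$ for $C_i$ is a list of $\lceil q|C_i|/t_i\rceil$ independent RR sets for $C_i$. If $S$ meets $N$ of them, put $g_P(S)=\min(1,N/q)$. This value is attained by a subset of at most $q$ seeds of $S$.

Next we encode the budgets by *slots*. Treat the nodes outside all communities as one more budget class, with bounds $0$ and $k$. Give class $i$ exactly $\min(k_i^u,|C_i|)$ slots. Call $k_i^l$ of them *reserved* and the rest *optional*.

An *assignment* places in each slot either a node of its class or nothing. It is *admissible* if at most $k'=k-\sum_ik_i^l$ optional slots are filled. Every feasible set arises from an admissible assignment. Conversely, the nodes of an admissible assignment extend to a feasible set by filling each class up to its lower bound.

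The linear program has two kinds of variables:

- for each slot $s$, a distribution $x_s$ on its possible contents;
- for each panel $P$, a distribution $y_P$ on the assignments $\chi$ that fill at most $q$ slots.

It maximizes the average over panels of $\sum_\chi y_P(\chi)\varphi(g_P(\chi))$, subject to

$$\sum_{\chi:\chi(s)=v}y_P(\chi)\le x_s(v)\quad\text{for all }P,s\text{ and nodes }v,\qquad \sum_{s\text{ optional}}\ \sum_{v\in V}x_s(v)\le k'.\tag{10}$$

**Algorithm 2: Panel Rounding**

**Input:** An instance, $\varphi$, $\psi$, $\epsilon$. **Output:** A feasible set.

1. Draw the same number $\Theta(n/\epsilon^2)$ of panels for each community.
2. If $k'\le q^2/\epsilon^2$, run the remaining steps for every choice of at most $k'$ optional slots, deleting the other optional slots.
3. Solve the linear program.
4. Fill the slots independently according to the $x_s$. If $N>k'$ optional slots are filled, empty a uniformly chosen set of $N-k'$ of them. Extend the result to a feasible set.
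5. Repeat step 4 $\Theta(1/\epsilon)$ times. Among all sets generated, return one with the largest panel average of $\psi(g_P(S))$.

### 6.2. Theoretical Analysis

**Theorem 3.** *Fix $\varphi,\psi$ as above and $\epsilon>0$. Let $\mathrm{OPT}$ be the maximum of $W_\varphi$ over feasible sets.*

*(a) Under IC or LT, a randomized polynomial-time algorithm finds a feasible $S$ with $W_\psi(S)\ge\gamma(\mathrm{OPT})-\epsilon$, with probability at least $2/3$.*

*(b) For each $c\in[0,1]$, there is a polynomial-time reduction from 3SAT to IC instances with budgets. Satisfiable formulas give $\mathrm{OPT}\ge c-\epsilon$. For unsatisfiable formulas, every feasible $S$ has $W_\psi(S)\le\gamma(c)+\epsilon$.*

**Proof of Theorem 3.** (a) For constant $q$, Algorithm 2 runs in polynomial time.

*Sampling.* Fix $S$ and $i$. The number $N$ of RR sets of a panel met by $S$ is binomial. Its mean $m$ is within $1$ of $qf_i(S)/t_i$. We have

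$$\bigl|\min(1,N/q)-\min(1,m/q)\bigr|\le\frac{|N-m|}{\max(q,m)},$$

and $\mathbb E|N-m|\le\sqrt m$. Hence $\mathbb E|g_P(S)-g_i(S)|\le2/\sqrt q$.

By uniform continuity, we can choose $q$ so that the expected errors in $\varphi$ and $\psi$ are at most $\epsilon$. Apply Hoeffding's inequality and a union bound over all $S\subseteq V$. With probability at least $0.9$, the panel averages $\hat W_\varphi$ and $\hat W_\psi$ are everywhere within $2\epsilon$ of $W_\varphi$ and $W_\psi$. Assume this event.

*Relaxation.* Represent an optimal set by an admissible assignment. If step 2 applies, consider the choice of exactly its filled optional slots. For each panel, keep at most $q$ slots that attain $g_P$. This is an integral solution of (10), so the value $c'$ of the program is at least $\mathrm{OPT}-2\epsilon$.

*Rounding.* Fix a panel $P$ and draw $\chi$ from $y_P$. By (10), each slot $s$ left empty can be refilled from the residual part of $x_s$, so that its overall law is exactly $x_s$. Refilling does not decrease $g_P$.

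Let $Z$ index the RR sets of $P$, and let $Z_s$ index those met by the content of slot $s$. This defines a gadget. Its value $\mathbb E\varphi(Y)$ is at least the panel's contribution to the program. Its variable $X$ has the law of $g_P$ under the independent filling in step 4. Averaging over panels and using the convexity of $\Gamma$, we find that this filling has $\mathbb E\,\hat W_\psi\ge\gamma(c')$.

*Repair.* If $k'\le q^2/\epsilon^2$, no slot is emptied. Otherwise, the number $N$ of filled optional slots is a sum of independent indicators with mean at most $k'$, so $\mathbb E(N-k')^+\le\sqrt{k'}$. Given the filling, each slot is emptied with probability at most $(N-k')^+/k'$. A panel's value is attained by at most $q$ slots, so it drops with probability at most $q/\sqrt{k'}\le\epsilon$.

A $[0,1]$-valued random variable is at least its mean minus $\epsilon$ with probability at least $\epsilon$. With probability at least $0.9$, step 5 therefore returns a set with $\hat W_\psi\ge\gamma(c')-2\epsilon$. This set has

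$$W_\psi\ge\gamma(\mathrm{OPT}-2\epsilon)-4\epsilon.$$

Since $\gamma$ is uniformly continuous, decreasing $\epsilon$ proves (a).

(b) Choose a finite mixture of gadgets, with all probabilities rational, such that

$$\mathbb E\varphi(Y)\ge c-\epsilon,\qquad\mathbb E\psi(X)\le\gamma(c)+\epsilon.$$

Pad the tuples with empty sets to a common length $D$. Take a game from Lemma 3 with $\delta=\epsilon/D^2$.

For each $u\in U$, make the candidates $\{u\}\times\Sigma$ a community whose two budgets and target all equal $1$. Put $k=|U|$. Feasible sets then correspond exactly to strategies $a:U\to\Sigma$.

Create one further community, with lower budget $0$, for each outcome of the following experiment, listed with multiplicities.

1. Draw a gadget from the mixture, a question $w$, and independent $u_1,\dots,u_D$ given $w$.
2. For every $\ell\in\Lambda$, draw an independent copy $(Z_1^\ell,\dots,Z_D^\ell)$ of the gadget's tuple.
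3. The members are a new copy of $Z$, and the target is $q$. For each $j$ and $a$, join $(u_j,a)$ to all of $Z_j^{\pi_{u_jw}(a)}$ by edges of probability $1$.

Replicate these communities until the candidate communities form at most a fraction $\epsilon$ of the total.

A strategy $a$ activates the members $\bigcup_jZ_j^{\ell_j}$, where $\ell_j=\pi_{u_jw}(a(u_j))$. For a perfect strategy, all $\ell_j$ coincide. The share then has the law of $Y$, so $\mathrm{OPT}\ge c-2\epsilon$.

Now suppose the game has value at most $\delta$. The argument for (6), with lists of size one, shows that the $\ell_j$ are distinct with probability at least $1-D^2\delta=1-\epsilon$. Given distinct labels, the sets $Z_j^{\ell_j}$ are independent, so the share has the law of $X$. Every feasible set thus has $W_\psi\le\gamma(c)+3\epsilon$. Rescaling $\epsilon$ completes the proof. $\square$

## 7. Conclusions and Future Work

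Under IC, and unless $\mathrm{NP}\subseteq\mathrm{BPP}$, formula (1) gives the fraction of communities that a polynomial-time algorithm can guarantee to serve with one seed set, up to an arbitrarily small constant. The same threshold holds with and without fairness budgets. With budgets, the threshold for every continuous nondecreasing score of the capped shares is its correlation gap curve.

Two questions remain. Our algorithms also work under LT, but the hardness proofs use IC, so the LT thresholds may be higher. In addition, the exponents of our running times depend on $\epsilon$, and we report no experiments. It would be useful to attain (1) at the speed of reverse influence sampling.
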